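\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\hat{\mathfrak{R}}_n}
\newcommand{\Lip}{\hat{\mathfrak{L}}_n}
\newcommand{\rad}{\hat{\mathfrak{r}}_n}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ddim}{ddim}
\DeclareMathOperator{\dist}{dist}

\title{The Contraction Principle for Vector-Valued Rademacher Complexity:\\ A Characterisation by the Geometry of the Range}
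\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most direct extension of Rademacher complexity to vector-valued functions replaces the absolute value by a norm. It is known to violate the contraction principle for Lipschitz losses. We determine the subsets \(B\) of a Banach space for which the principle holds for all \(B\)-valued classes, with a constant independent of the sample size. They are exactly the doubling sets whose secants satisfy an absolutely summing inequality. In a Hilbert space, they are exactly the Lipschitz graphs over subsets of finite-dimensional subspaces. When \(B\) has finite box-counting dimension, the critical exponent for a H\"older form of contraction equals the critical H\"older exponent for inverting finite-rank linear maps on \(B\). For subsets of the Hilbert unit ball that are homogeneous, or have polynomial covering numbers, or have polynomial entropy, we find the worst-case form of the inequality up to constant factors. The upper bounds rest on a new contraction principle for random maps, which are required to separate points only near one location, at one scale, and with constant probability. We give applications to learning rates and to the Donsker property.
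\end{abstract}

\section{Introduction}\label{Sintro}
Rademacher complexity \citep{bartlett2002} owes much of its usefulness to the contraction principle \citep[Theorem 4.12]{ledoux1991}. Composing a class of real-valued functions with a Lipschitz loss increases its complexity by at most a constant factor, so one estimate for the hypothesis class serves all such losses.

In multi-task learning, functional regression and related problems, the hypotheses take values in a normed space \(\Y\), often of infinite dimension \citep{micchelli2005}. For a class \(\G\) of such functions, a sample \(x_1,\dots,x_n\) and independent uniform signs \(\sigma_i\), the obvious notion of complexity is
\begin{equation}\label{Enorm}
\Rad(\G)=\E\sup_{g\in\G}\Big\lVert\frac1n\sum_{i=1}^n\sigma_ig(x_i)\Big\rVert.
\end{equation}
It has one sign per observation, refers to no basis, and is what symmetrisation produces in the vector-valued uniform law of large numbers. \citet{maurer2016} formulated a contraction principle for \eqref{Enorm} as a conjecture and disproved it in \(\ell^2\); see \citet{zatarain2019} for other \(\ell^p\) spaces. The standard vector contraction inequalities \citep{maurer2016,foster2019} work with coordinates instead.

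\citet{park2022} began an empirical process theory for Hilbert-valued functions. They handle infinite-dimensional outputs by confining smooth functions and their derivatives to a set \(B\) that is homogeneous, has finite box-counting dimension, or has polynomial entropy. They also argue in favour of \eqref{Enorm}, observe that Maurer's counterexample has infinite entropy, and leave open what use can be made of \eqref{Enorm} in learning. Putting these two parts of their work together leads to our question. For which ranges \(B\) does the contraction principle hold, and what replaces it when it fails?

We answer the first half of the question in every Banach space, for losses that may depend on the observation. Contraction holds for all \(B\)-valued classes and all sample sizes if and only if \(B\) is doubling and its secants satisfy an absolutely summing inequality (Theorem \ref{Tbanach}). In a Hilbert space, this happens if and only if some finite-rank projection is bi-Lipschitz on \(B\) (Theorem \ref{Thilbert}).

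For the second half, we bound the complexity of the loss class by a power of \eqref{Enorm}. For each set of finite box-counting dimension, the supremum of the admissible powers equals the supremum of the H\"older exponents of inverses of finite-rank linear maps on that set (Theorem \ref{Tholder}). The latter number is a central object in the embedding theory of attractors \citep{hunt1999,robinson2011}. None of the three conditions of Park and Muandet restores linear contraction. Under each of them, we find the worst-case inequality for subsets of the Hilbert unit ball, including logarithmic factors (Theorem \ref{Tmoduli}). Section \ref{Slearning} shows that the failure of contraction has statistical consequences. For instance, if the range is a bounded homogeneous set with exponent \(\tau\) in a Hilbert space and \eqref{Enorm} is \(O(n^{-1/2})\), then the worst-case excess risk for Lipschitz losses is of order \(n^{-1/(2+\tau)}\), even for the best algorithm.

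The main difficulty is the sufficiency in Theorem \ref{Tbanach}. One would like to map \(B\) linearly into some \(\R^k\) and apply Maurer's inequality there, but a suitable map need not exist (Example \ref{Elinf}). Random linear maps do separate a given point from its neighbours at a given scale, although every realisation may fail somewhere. In Section \ref{Slocal} we prove that this much is enough for contraction, with no loss depending on the number of points or scales. The same result gives the logarithm-free bound for homogeneous sets.

Several ingredients come from earlier work. We measure complexity by a rate-distortion integral, following the information-theoretic approach to chaining \citep{asadi2018,liu2025}. We compare this integral with Rademacher averages by the theorem of \citet{bednorz2014}, which \citet{chu2023} also applied to composite classes. Gaussian maps that preserve distances from one point of a doubling set were studied by \citet{indyk2007}. Our summing condition and its dual form are modelled on Pietsch's domination theorem \citep{diestel1995}. The link between linear bi-Lipschitz embeddings and weak limits of unit secants appears in \citet{movahedi2005}. The last step in the proof of Theorem \ref{Tholder} follows the random series method of \citet{hunt1999} and \citet{robinson2011}, in whose work orthogonal sequences are also the standard extremal examples.

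\subsection{Mathematical Preliminaries \& Notations}\label{SSmaths}
Throughout, \(\Y\) is a real Banach space with dual \(\Y^*\), and \(B\subset\Y\) has at least two points. A \textit{secant} is an element of \(B-B\). We write \(|\cdot|\) for the Euclidean norm. The letters \(C,c\) denote positive constants that may change from line to line. They are universal unless we say otherwise.

\paragraph{Covering Numbers and Dimensions} Let \(\mathcal{B}(a,R)\) be the closed ball with centre \(a\) and radius \(R\). Let \(N(\delta,E)\) be the least number of closed \(\delta\)-balls centred in \(E\) that cover \(E\), and let \(H(\delta,E)=\log N(\delta,E)\). If \(E'\subset E\), then \(N(2\delta,E')\le N(\delta,E)\). The \textit{upper box-counting dimension} is \(\tau_{\rm box}(B)=\limsup_{\delta\to0}H(\delta,B)/\log(1/\delta)\). The \textit{doubling dimension} is
\[\ddim(B)=\log_2\sup_{a\in B,\,R>0}N\big(R/2,B\cap\mathcal{B}(a,R)\big)\in[1,\infty],\]
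and \(B\) is \textit{doubling} if this is finite. Iterating the definition gives
\begin{equation}\label{Edoubling}
N(r,E)\le(4R/r)^{\ddim(B)}\qquad\text{for }a\in B,\ E\subset B\cap\mathcal{B}(a,R),\ 0<r\le R.
\end{equation}
We call \(B\) \textit{\((M,\tau)\)-homogeneous} if \(N(r,B\cap\mathcal{B}(a,R))\le M(R/r)^\tau\) for all \(a\in B\) and \(0<r<R\). In that case \(\ddim(B)\le\tau+\log_2M\).

\paragraph{Gaussian Processes} The \textit{isonormal process} \(\xi\) on a Hilbert space is the centred Gaussian process with \(\E\,\xi(y)\xi(y')=\langle y,y'\rangle\). Let \(\xi_1,\dots,\xi_k\) be independent copies, let \(\Xi=(\xi_1,\dots,\xi_k)\), let \(S\) be a finite set of unit vectors, and let \(w=\E\max_{v\in S}\xi(v)\). Gordon's inequality \citep{gordon1988} states that, for \(t>0\),
\[\Prob\Big(\min_{v\in S}|\Xi(v)|<\sqrt{k-1}-w-t\Big)\le e^{-t^2/2}.\]
Dudley's bound \citep[Chapter 11]{ledoux1991} states that \(w\le C\int_0^1\sqrt{H(\theta,S)}\,d\theta\). Taking \(t=4\), we obtain the following. If \(h\ge1\), if \(H(\theta,S)\le h\log(e/\theta)\) for \(0<\theta\le1\), and if \(k\ge Ch\), then
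\begin{equation}\label{Egordon}
\Prob\Big(\min_{v\in S}|\Xi(v)|<\sqrt k/2\Big)\le\frac1{144}.
\end{equation}

\paragraph{Bernoulli Processes} We use the Bednorz--Lata\l a theorem combined with the majorising measure theorem, in the following form.
\begin{theorem}[\citealp{bednorz2014,talagrand2021}]\label{Tbl}
Let \(S\subset\R^n\) be finite, and put \(\beta=C\,\E\max_{s\in S}\langle\sigma,s\rangle\) for a suitable universal \(C\). There are sets \(A_0,A_1,\ldots\subset\R^n\), with \(A_0\) a singleton and \(A_j\) of cardinality at most \(2^{2^j}\), such that each \(s\in S\) can be written as \(s=s'+s''\) with
\[\sum_{i=1}^n|s'_i|\le\beta\qquad\text{and}\qquad\sum_{j\ge0}2^{j/2}\dist(s'',A_j)\le\beta.\]
\end{theorem}

\paragraph{Mutual Information} We write \(I(Z;W)\) for the mutual information, in nats, of random variables with finitely many values. We use the data processing inequality, and the bound \(I(Z;W_1,\dots,W_k)\le\sum_lI(Z;W_l)\) for \(W_l\) that are conditionally independent given \(Z\). If \(V\in\R^n\) is jointly distributed with \(\sigma\), then
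\begin{equation}\label{Edv}
\E\langle\sigma,V\rangle\le rI(\sigma;V)+\frac{\E|V|^2}{2r}\qquad\text{for all }r>0.
\end{equation}
This follows from the Donsker--Varadhan inequality, applied conditionally on \(V=v\), and the bound \(\E e^{\langle\sigma,v\rangle/r}\le e^{|v|^2/(2r^2)}\).

\section{A Local Contraction Principle}\label{Slocal}
Fix a sample \(x_1,\dots,x_n\).
\begin{definition}
For a class \(\mathcal{F}\) of real-valued functions and a class \(\G\) of \(\Y\)-valued functions, let
\[\rad(\mathcal{F})=\E\sup_{f\in\mathcal{F}}\frac1n\sum_{i=1}^n\sigma_if(x_i),\qquad\Lip(\G)=\sup_{\phi_1,\dots,\phi_n}\E\sup_{g\in\G}\frac1n\sum_{i=1}^n\sigma_i\phi_i(g(x_i)),\]
where the outer supremum is over all \(1\)-Lipschitz \(\phi_i:\Y\to\R\).
\end{definition}
In learning problems, \(\phi_i=\mathcal{L}(y_i,\cdot)\) for a loss \(\mathcal{L}\) and responses \(y_i\). A \(1\)-Lipschitz real function on a subset of \(\Y\) extends to all of \(\Y\), so we only specify \(\phi_i\) where it is evaluated. Since \(\sigma\) has finitely many values, each of \(\rad\), \(\Lip\) and \(\Rad\) is the supremum of its values on finite subclasses. It therefore suffices to prove upper bounds for finite classes.

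For finite \(\G\), put \(B_i=\{g(x_i):g\in\G\}\). For \(a\in B_i\) and \(\delta>0\), define the \textit{shell}
\[E_i(a,\delta)=\{b\in B_i:\delta\le\norm{b-a}\le12\delta\}.\]
We say that a map \(U:\bigcup_iB_i\to\R^k\) \textit{collapses} at \((i,a,\delta)\) if \(|U(b)-U(a)|<\delta\) for some \(b\in E_i(a,\delta)\).

\begin{theorem}[Local contraction principle]\label{Tlocal}
Let \(\G\) be finite, let \(\epsilon\ge0\), and let \(U=(u_1,\dots,u_k)\) be a random map from \(\bigcup_iB_i\) to \(\R^k\). Suppose that, for each \(i\), each \(a\in B_i\) and each \(\delta>\epsilon\), the probability that \(U\) collapses at \((i,a,\delta)\) is at most \(1/144\). Then
\[\Lip(\G)\le C\Big(\epsilon+\sum_{l=1}^k\E\,\rad(u_l\circ\G)\Big).\]
In particular, if the \(u_l\) are random elements of \(\Y^*\), then
\begin{equation}\label{Elinear}
\Lip(\G)\le C\Big(\epsilon+\Rad(\G)\sum_{l=1}^k\E\norm{u_l}\Big).
\end{equation}
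\end{theorem}

The hypothesis allows every realisation of \(U\) to be non-injective, so we cannot compare the suprema one realisation at a time. Instead, we fix the random maximiser on the left-hand side before \(U\) is drawn, and ask how much information is needed to describe it.

Put \(c_r(t)=\min\{1,t^2/r^2\}\), and note that \(\int_0^\infty c_r(t)\,dr=2|t|\). Let \(Z\) be a random element of \(\prod_iB_i\), or of \(\R^n\), with finitely many values. Define
\begin{equation}\label{Ephi}
\Phi_Z(r)=\inf_W\Big\{I(Z;W)+\sum_{i=1}^n\E\,c_r(\norm{Z_i-W_i})\Big\},\qquad J(Z)=\int_0^\infty\Phi_Z(r)\,dr.
\end{equation}
Here \(W\) ranges over random elements of the same space that have finitely many values and are jointly distributed with \(Z\). The function \(\Phi_Z\) is non-increasing. Taking \(W=Z\) for small \(r\), and \(W\) constant for large \(r\), shows that \(J(Z)<\infty\). In the scalar case, \(J\) measures Rademacher averages.

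\begin{proposition}\label{Pscalar}
Let \(Z\) take values in a finite set \(S\subset\R^n\).
\begin{enumerate}[(i)]
\item If \(Z\) is a function of \(\sigma\), then \(\E\langle\sigma,Z\rangle\le32J(Z)\).
\item We have \(J(Z)\le C\,\E\max_{s\in S}\langle\sigma,s\rangle\).
\end{enumerate}
\end{proposition}
This reformulates chaining and Theorem \ref{Tbl}, and we claim no novelty for it. A proof is given in Appendix \ref{Sappendix}. The new step is the following recursion between scales.

\begin{proof}[Proof of Theorem \ref{Tlocal}]
Fix \(\phi_1,\dots,\phi_n\). Let \(Z=(g(x_i))_{i\le n}\), where \(g=g_\sigma\) maximises \(\sum_i\sigma_i\phi_i(g(x_i))\), and write \(\phi(Z)=(\phi_i(Z_i))_i\). Applying \(\phi\) to both \(Z\) and \(W\) increases neither term in \eqref{Ephi}. Hence, by Proposition \ref{Pscalar}(i),
\begin{equation}\label{Estart}
\E\langle\sigma,\phi(Z)\rangle\le32J(\phi(Z))\le32J(Z).
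\end{equation}
Write \(u_l(Z)=(u_l(Z_i))_i\), and let \(\E_U\) denote expectation over \(U\). We claim that, for all \(r>0\),
\begin{equation}\label{Erecursion}
\Phi_Z(r)\le2\Phi_Z(4r)+36^2\sum_{l=1}^k\E_U\Phi_{u_l(Z)}(r)+nc_r(12\epsilon).
\end{equation}
Here \(\Phi_{u_l(Z)}\) is computed with \(U\) fixed. By data processing, its value is unchanged if \(I(u_l(Z);W)\) is replaced by \(I(Z;W)\). It is thus an infimum of continuous functions of \((U,r)\), and so it is measurable.

Let \(W\) be any candidate in the definition of \(\Phi_Z(4r)\). The law of \((Z,W)\) does not depend on \(U\). Now fix a realisation of \(U\). Let \(V^l\in\R^n\) be any candidate for \(\Phi_{u_l(Z)}(r)\), generated from \(u_l(Z)\). Take \(W,V^1,\dots,V^k\) to be conditionally independent given \(Z\), and put \(V_i=(V^1_i,\dots,V^k_i)\). For each \(i\), choose
\[W'_i\in\mathop{\rm arg\,min}_{b\in B_i}\big\{12|U(b)-V_i|+\norm{b-W_i}\big\}\]
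by a fixed rule. Then
\begin{equation}\label{Einfo}
I(Z;W')\le I(Z;W)+\sum_{l=1}^kI(u_l(Z);V^l).
\end{equation}
Write \(\Delta_i=\norm{Z_i-W_i}\), \(\Delta'_i=\norm{Z_i-W'_i}\) and \(e_i=|U(Z_i)-V_i|\). Comparing \(W'_i\) with the candidate \(b=Z_i\), and using the triangle inequality, we get
\[\Delta'_i\le2\Delta_i+12e_i,\qquad|U(W'_i)-U(Z_i)|\le2e_i+\Delta_i/12.\]
If \(12e_i\ge\Delta_i\), then \(\Delta'_i\le36e_i\). Otherwise, with \(\delta_i=\Delta_i/4\), we have \(\Delta'_i\le12\delta_i\) and \(|U(W'_i)-U(Z_i)|<\delta_i\). In this second case, at least one of the following holds:
\begin{itemize}
\item \(\Delta'_i<\delta_i\);
\item \(\delta_i\le\epsilon\), so that \(\Delta'_i\le12\epsilon\);
\item \(\delta_i>\epsilon\) and \(U\) collapses at \((i,Z_i,\delta_i)\).
\end{itemize}
Let \(\chi_i\) be the indicator of the third event. It is a function of \((U,Z_i,W_i)\), and \(\E_U\chi_i\le1/144\) for every value of \((Z_i,W_i)\). Since \(c_r(\delta_i)=c_{4r}(\Delta_i)\) and \(c_r(\lambda t)\le\lambda^2c_r(t)\) for \(\lambda\ge1\), in all cases
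\[c_r(\Delta'_i)\le(1+144\chi_i)c_{4r}(\Delta_i)+36^2c_r(e_i)+c_r(12\epsilon).\]
Moreover, \(c_r(e_i)\le\sum_lc_r(u_l(Z_i)-V^l_i)\). Sum over \(i\), take expectations, add \eqref{Einfo}, and take the infimum over the \(V^l\). For our fixed \(U\), this gives
\[\Phi_Z(r)\le I(Z;W)+\sum_i\E\big[(1+144\chi_i)c_{4r}(\Delta_i)\big]+36^2\sum_l\Phi_{u_l(Z)}(r)+nc_r(12\epsilon).\]
Averaging over \(U\), and then taking the infimum over \(W\), proves \eqref{Erecursion}.

Integrating \eqref{Erecursion} over \(r\) yields
\[J(Z)\le\tfrac12J(Z)+36^2\sum_l\E_UJ(u_l(Z))+24n\epsilon.\]
As \(J(Z)\) is finite, the first term on the right can be absorbed. Proposition \ref{Pscalar}(ii) gives \(J(u_l(Z))\le Cn\,\rad(u_l\circ\G)\), and the first assertion now follows from \eqref{Estart}. For \eqref{Elinear}, use \(\rad(u\circ\G)\le\norm{u}\Rad(\G)\) for \(u\in\Y^*\).
\end{proof}

In a Hilbert space, we apply the principle to Gaussian maps.

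\begin{lemma}\label{Lgauss}
Let \(\Y\) be a Hilbert space, let \(\G\) be finite, and let \(\epsilon\ge0\) and \(h,L\ge1\). Let \(A\) be a linear operator on \(\Y\) with \(\norm{A}\le L\), such that \(\norm{A(a-b)}\ge\norm{a-b}\) whenever \(a,b\) lie in the same \(B_i\) and \(\norm{a-b}>\epsilon\). Suppose that every non-empty shell with \(\delta>\epsilon\) satisfies
\[H\big(\theta\delta/L,E_i(a,\delta)\big)\le h\log(e/\theta)\qquad\text{for }0<\theta\le1.\]
Then \(\Lip(\G)\le C\big(\epsilon+\sqrt h\;\E\,\rad(\xi\circ A\circ\G)\big)\). If \(A\) has finite rank, then \(\E\,\rad(\xi\circ A\circ\G)\le\norm{A}_{\rm HS}\,\Rad(\G)\), where \(\norm{\cdot}_{\rm HS}\) is the Hilbert--Schmidt norm.
\end{lemma}
\begin{proof}
The map \(y\mapsto y/\norm{y}\) is \((1/\delta)\)-Lipschitz on \(\{\norm{y}\ge\delta\}\). So the set \(S\) of vectors \(A(b-a)/\norm{A(b-a)}\), \(b\in E_i(a,\delta)\), satisfies \(H(\theta,S)\le h\log(e/\theta)\). By \eqref{Egordon}, with \(k=\lceil Ch\rceil\), the map \(U=2k^{-1/2}\,\Xi\circ A\) satisfies the hypothesis of Theorem \ref{Tlocal}. This gives the first bound. If \(A\) has finite rank, then \(\xi\circ A\) is a random linear functional whose expected norm is at most \(\norm{A}_{\rm HS}\).
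\end{proof}

If each \(B_i\) lies in a set of doubling dimension at most \(d\), then \eqref{Edoubling} allows the choice
\begin{equation}\label{Eh}
h=d\log(48L).
\end{equation}
Taking \(A\) to be the identity and \(\epsilon=0\), we obtain a basis-free contraction inequality with one sign per observation and one random direction for the whole sample.

\begin{corollary}\label{Cdirection}
Let \(\Y\) be a Hilbert space and let \(\G\) be finite. If each \(B_i\) lies in a set of doubling dimension at most \(d\), which may depend on \(i\), then
\[\Lip(\G)\le C\sqrt d\;\E\,\rad(\xi\circ\G).\]
\end{corollary}
The factor \(\sqrt d\) is optimal, as we show after Lemma \ref{Lblocks}. The corollary holds even though a doubling subset of a Hilbert space may have no bi-Lipschitz embedding, linear or not, into a finite-dimensional space \citep{openai2026}.

\section{Contraction for Classes with a Given Range}\label{Smain}
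We now fix \(B\), and let the class, the sample and its size vary.

\begin{definition}\label{Dconstants}
The \textit{contraction constant} \(K(B)\) is the least \(K\) such that \(\Lip(\G)\le K\Rad(\G)\) for all \(n\), all samples and all classes \(\G\) of \(B\)-valued functions.

For \(\epsilon\ge0\), the \textit{summing constant} \(\pi(B,\epsilon)\) is the least \(p\ge0\) such that, for all \(m\) and all secants \(v_1,\dots,v_m\),
\begin{equation}\label{Esumming}
\frac1m\sum_{j=1}^m\norm{v_j}\le\epsilon+p\sup_{u\in\Y^*,\,\norm{u}\le1}\frac1m\sum_{j=1}^m|u(v_j)|.
\end{equation}
Each constant is infinite if no finite value works. We write \(\pi(B)=\pi(B,0)\), which is at least \(1\).
\end{definition}

The summing constant involves no function class, loss or randomness. Together with the doubling dimension, it decides whether contraction holds. All four theorems of this section are proved in Section \ref{SSproofs}.

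\begin{theorem}\label{Tbanach}
Let \(B\) be a subset of a Banach space. Then \(K(B)<\infty\) if and only if \(B\) is doubling and \(\pi(B)<\infty\). More precisely,
\[\max\Big\{\pi(B),\tfrac16\sqrt{\ddim(B)}\Big\}\le K(B)\le C\ddim(B)\,\pi(B)\log^2\big(e\pi(B)\big).\]
\end{theorem}

For sets of bounded doubling dimension, the contraction constant is thus the summing constant up to logarithmic factors. In a Hilbert space, the condition takes a simpler form.

\begin{theorem}\label{Thilbert}
For a subset \(B\) of a Hilbert space, the following are equivalent.
\begin{enumerate}[(a)]
\item \(K(B)<\infty\).
\item The inequality defining \(K(B)\) holds with a finite constant when the \(\phi_i\) are restricted to the form \(\phi_i=\norm{y_i-\cdot}\) with \(y_i\in B\).
\item \(\pi(B)<\infty\).
\item There are a finite-rank orthogonal projection \(\Pi\) and \(L<\infty\) with \(\norm{v}\le L\norm{\Pi v}\) for all secants \(v\). That is, \(B\) is the graph of a Lipschitz map on a subset of a finite-dimensional subspace.
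\end{enumerate}
If these hold, then \(K(B)\le C\pi(B)\sqrt{\ddim(B)\log(e\pi(B))}\).
\end{theorem}

The correspondence with linear embeddings persists at the level of H\"older exponents, and there it holds in every Banach space. Let \(\alpha_{\rm con}(B)\) be the supremum of those \(\alpha\in(0,1]\) for which there is \(L<\infty\) such that
\[\Lip(\G)\le L\,\Rad(\G)^\alpha\qquad\text{for all \(n\), all samples and all \(B\)-valued classes }\G.\]
Let \(\alpha_{\rm emb}(B)\) be the supremum of those \(\alpha\in(0,1]\) for which there are \(k\) and a bounded linear map \(A:\Y\to\R^k\) such that
\[\norm{a-b}\le|Aa-Ab|^\alpha\qquad\text{for all }a,b\in B.\]

\begin{theorem}\label{Tholder}
Let \(B\) be a subset of a Banach space with \(\tau_{\rm box}(B)<\infty\), and let \(\gamma=\limsup_{\epsilon\to0}\log\pi(B,\epsilon)/\log(1/\epsilon)\). Then \(0\le\gamma\le2\tau_{\rm box}(B)\), and
\[\alpha_{\rm con}(B)=\alpha_{\rm emb}(B)=\frac1{1+\gamma}.\]
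\end{theorem}

This is an identity for each individual set. The embedding theorems of \citet{hunt1999} and \citet{robinson2011} bound \(\alpha_{\rm emb}(B)\) from below in terms of thickness exponents.

Finally, we treat the three conditions of \citet{park2022}. Let \(\Psi_B(\rho)\) be the supremum of \(\Lip(\G)\) over all \(n\), all samples and all \(B\)-valued classes with \(\Rad(\G)\le\rho\).

\begin{theorem}\label{Tmoduli}
Let \(B\) be a subset of the unit ball of a Hilbert space, let \(M,\tau>0\), and let \(0<\rho\le1\). The following hold with \(C=C(M,\tau)\).
\begin{enumerate}[(i)]
\item If \(B\) is \((M,\tau)\)-homogeneous, then \(\Psi_B(\rho)\le C\rho^{2/(2+\tau)}\).
\item If \(N(\delta,B)\le M\delta^{-\tau}\) for \(0<\delta\le1\), then \(\Psi_B(\rho)\le C\big(\rho\sqrt{\log(e/\rho)}\big)^{2/(2+\tau)}\).
\item If \(H(\delta,B)\le M\delta^{-\tau}\) for \(0<\delta\le1\), then \(\Psi_B(\rho)\le C\big(\log(e/\rho)\big)^{-1/\tau}\).
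\end{enumerate}
For each \(\tau>0\) and each of the three cases, there is a subset of the unit ball of \(\ell^2\) that satisfies the hypothesis with \(M=2\), and for which the reverse inequality holds for all \(\rho\in(0,1]\) with a constant \(c(\tau)>0\).
\end{theorem}

\subsection{Examples}\label{SSexamples}
\begin{example}
Let \(B\) be the image of an injective \(C^1\) map from \([0,1]^d\) into a Hilbert space, with everywhere injective derivative. Every sequence of normalised secants has a subsequence converging to a normalised secant or a unit tangent. The normalised secants are therefore totally bounded. Projecting onto the span of a \(\frac12\)-net of them gives condition (d) of Theorem \ref{Thilbert}. So contraction holds, although \(B\) may span an infinite-dimensional space.
\end{example}

\begin{example}
Neither condition in Theorem \ref{Tbanach} can be dropped. The set \(\{0\}\cup\{2^{-j}e_j:j\ge1\}\subset\ell^2\) is doubling and has box-counting dimension \(0\). It violates (d), so its summing constant is infinite. The set of coordinate vectors of \(\ell^1\) is not doubling. Its summing constant is at most \(2\), as one sees by averaging over functionals \(u\) with independent random signs as coordinates.
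\end{example}

\begin{example}\label{Elinf}
Outside Hilbert spaces, contraction does not imply a linear bi-Lipschitz embedding. Let \(f_1,f_2,\dots\) enumerate the dyadic step functions on \([0,1]\) that take values in \(\{-1,0,1\}\) and are non-zero on a set of measure at least \(\frac12\). Let \(B=\{0\}\cup\{4^{-j}f_j:j\ge1\}\subset L^\infty[0,1]\). This set is bi-Lipschitz equivalent to \(\{0\}\cup\{4^{-j}:j\ge1\}\), so it is doubling. Each secant satisfies \(\norm{v}_\infty\le5\norm{v}_1\). Testing against averages over small dyadic intervals gives \(\pi(B)\le5\). Hence \(K(B)<\infty\).

Now let \(A:L^\infty[0,1]\to\R^k\) be bounded and linear. The dyadic intervals \(Q\) of length \(2^{-m}\) satisfy \(\sum_Q|A\mathbf{1}_Q|\le k\norm{A}\), so half of them have \(|A\mathbf{1}_Q|\le2^{1-m}k\norm{A}\). Averaging over signs on this half produces an \(f_j\) with \(|Af_j|\le2^{1-m/2}k\norm{A}\). Since \(m\) is arbitrary, \(A\) has no Lipschitz inverse on \(B\).
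\end{example}

\begin{example}
Suppose that a subset \(B\) of a Hilbert space lies within \(\epsilon/2\) of a subspace of dimension \(D\), and let \(\zeta\) be a standard Gaussian vector in that subspace. Then \(\norm{v}\le\epsilon+2\,\E|\langle\zeta,v\rangle|\) for every secant, so \(\pi(B,\epsilon)\le2\sqrt D\). For functional responses, let \(B\subset L^2(\mathbb{T}^d)\) have finite box-counting dimension and be bounded in the Sobolev space of order \(s>0\). Truncating Fourier series gives \(D=O(\epsilon^{-d/s})\), so \(\alpha_{\rm con}(B)\ge2s/(2s+d)\), however large \(\tau_{\rm box}(B)\) is.
\end{example}

\subsection{Proofs of the Main Results}\label{SSproofs}
We begin with three lemmas. The first two construct classes for the lower bounds. We describe a class by its set of values \(\{(g(x_i))_i:g\in\G\}\subset B^n\) at distinct points \(x_i\).

\begin{lemma}\label{Ltwopoint}
Let \(v_j=a_j-b_j\), \(j\le m\), be secants, and let \(\eta>0\). There are \(n\) and a \(B\)-valued class \(\G\) with
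\[\Lip(\G)\ge\frac1{2m}\sum_j\norm{v_j}\qquad\text{and}\qquad\Rad(\G)\le\eta+\sup_{\norm{u}\le1}\frac1{2m}\sum_j|u(v_j)|.\]
The first bound is achieved with losses \(\phi_i=\norm{y_i-\cdot}\), \(y_i\in B\). Consequently, if \(\Lip\le\epsilon+K\Rad\) for all \(n\) and all \(B\)-valued classes, then \(\pi(B,2\epsilon)\le K\).
\end{lemma}
\begin{proof}
Repeat each pair \(q\) times, to get pairs \((a_i,b_i)\) for \(i\le n=qm\), and take the class \(\prod_i\{a_i,b_i\}\). The choice \(\phi_i=\norm{a_i-\cdot}\) gives the first bound. For the second, write \(g(x_i)=\frac12(a_i+b_i)\pm\frac12v_i\). The midpoints do not depend on \(g\), and contribute at most \(q^{-1/2}\max_j\frac12\norm{a_j+b_j}\). This is below \(\eta\) for large \(q\). The remaining terms contribute at most \(\sup_{\norm{u}\le1}\frac1{2n}\sum_i|u(v_i)|\).
\end{proof}

\begin{lemma}\label{Lblocks}
Let \(e_\omega\), \(\omega\in\{-1,1\}^m\), be orthonormal vectors in a Hilbert space, and let \(s>0\). There are \(n\) and a class \(\G\) with values in \(\{se_\omega\}\) such that
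\[\Lip(\G)\ge s/4\qquad\text{and}\qquad\Rad(\G)\le s\sqrt{2^{1-m}/m}.\]
\end{lemma}
\begin{proof}
Split \(n=qm\) indices into \(q\) blocks of length \(m\). Call a sequence \(\omega^1,\dots,\omega^q\in\{-1,1\}^m\) balanced if no value occurs more than \(2^{1-m}q\) times. For each balanced sequence, let \(\G\) contain the function equal to \(se_{\omega^j}\) on the \(j\)th block. At the \(l\)th index of each block, use the \(1\)-Lipschitz function \(se_\omega\mapsto s\omega_l/2\).

For large \(q\), the blocks of \(\sigma\) themselves form a balanced sequence with probability at least \(\frac34\). On this event the supremum over \(\G\) in the definition of \(\Lip\) equals \(s/2\), and it is always at least \(-s/2\). So \(\Lip(\G)\ge s/4\).

Let \(S_j\) be the sum of the signs in the \(j\)th block. By the Cauchy--Schwarz inequality, every balanced sequence satisfies \(\norm{\sum_jS_je_{\omega^j}}^2\le2^{1-m}q\sum_jS_j^2\). Since \(\E\sum_jS_j^2=qm\), the second bound follows.
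\end{proof}

With \(s=1\), the range of this class has doubling dimension \(m\) and spans a space of dimension \(2^m\). Thus \(\E\,\rad(\xi\circ\G)\le2^{m/2}\Rad(\G)\le\sqrt{2/m}\), while \(\Lip(\G)\ge\frac14\). This shows that the factor \(\sqrt d\) in Corollary \ref{Cdirection} is optimal.

The third lemma turns the summing inequality into random functionals.

\begin{lemma}\label{Lsampling}
Let \(\epsilon\ge0\), let \(\max\{1,2\pi(B,\epsilon)\}\le p<\infty\), and let \(k\ge1\) be an integer. Let \(F\) be a finite set of non-zero secants of norm at least \(2\epsilon\). There are finitely many random \(f_j\in\Y^*\) such that
\[\max_j\norm{f_j}\le4p,\qquad\sum_j\norm{f_j}\le4kp\log(4ep),\]
and \(\Prob\big(\max_j|f_j(v)|<\norm{v}\big)\le e^{-3k}\) for every \(v\in F\).
\end{lemma}
\begin{proof}
By repetition and continuity, \eqref{Esumming} holds for weighted averages over \(F\) with arbitrary probability weights. The set \(\{(|u(v)|)_{v\in F}:\norm{u}\le1\}\) is compact in \(\R^F\). Applying the minimax theorem to its convex hull, we obtain a finitely supported probability measure \(\nu\) on the dual unit ball with
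\begin{equation}\label{Epietsch}
\norm{v}\le\epsilon+\pi(B,\epsilon)\int|u(v)|\,d\nu(u)\qquad\text{for all }v\in F.
\end{equation}
In particular, \(\int|u(v)|\,d\nu\ge\norm{v}/p\). For each integer \(j\) with \(k\le j\le4kp\), draw \(u_j\) independently from \(\nu\), and put \(f_j=(4kp/j)u_j\). The two norm bounds are immediate.

Fix \(v\in F\), and let \(Y=4kp|u(v)|/\norm{v}\) with \(u\sim\nu\). Then \(0\le Y\le4kp\) and \(\E Y\ge4k\). Therefore
\[\sum_j\Prob\big(|f_j(v)|\ge\norm{v}\big)=\sum_{j\ge k}\Prob(Y\ge j)\ge\E Y-k\ge3k.\]
By independence, the probability that none of these events occurs is at most \(e^{-3k}\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tbanach}]
Lemma \ref{Ltwopoint} gives \(K(B)\ge\pi(B)\).

Next, let \(m\) be a positive integer with \(m\le\ddim(B)\). Some set \(B\cap\mathcal{B}(a,R)\) contains \(2^m\) points at mutual distances greater than \(R/2\). Label them \(b_\omega\), \(\omega\in\{-1,1\}^m\). Split \(n=qm\) indices into \(q\) blocks of length \(m\), and let \(\G\) consist of all functions into \(\{b_\omega\}\) that are constant on blocks. At the \(l\)th index of each block, use the \(1\)-Lipschitz function \(b_\omega\mapsto R\omega_l/4\). Then \(\Lip(\G)\ge R/4\). Writing \(b_\omega=a+(b_\omega-a)\), we get \(\Rad(\G)\le\norm{a}/\sqrt n+R/\sqrt m\). Letting \(q\to\infty\) gives \(K(B)\ge\sqrt m/4\). Since \(\lfloor d\rfloor\ge d/2\) for \(d\ge1\), the lower bound follows.

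For the upper bound, assume that \(d=\ddim(B)\) and \(\pi(B)\) are finite, and let \(\G\) be finite. Put \(p=2\pi(B)\), and let \(k\) be the least integer with \((384p)^de^{-3k}\le1/144\). Then \(k\le Cd\log(e\pi(B))\). Apply Lemma \ref{Lsampling} with \(\epsilon=0\) to the non-zero elements of \(\bigcup_i(B_i-B_i)\), and let \(U=(2f_j)_j\).

By \eqref{Edoubling}, a shell \(E_i(a,\delta)\) contains a \(\delta/(8p)\)-net of at most \((384p)^d\) points. With probability at least \(1-1/144\), every point \(b'\) of this net has \(\max_j|f_j(b'-a)|\ge\delta\). Since \(\norm{f_j}\le4p\), every point \(b\) of the shell then has \(\max_j|f_j(b-a)|\ge\delta/2\), and \(U\) does not collapse at \((i,a,\delta)\). Now \eqref{Elinear} gives \(\Lip(\G)\le Ckp\log(4ep)\Rad(\G)\), as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thilbert}]
Clearly (a) implies (b), and (b) implies (c) by Lemma \ref{Ltwopoint}. If (d) holds, then the deterministic map \(L\Pi\), written in an orthonormal basis of its range, never collapses. So (a) follows from \eqref{Elinear}.

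Suppose that (d) fails. We can then choose non-zero secants \(v_1,v_2,\dots\) such that the projection of \(z_j=v_j/\norm{v_j}\) onto the span of \(z_1,\dots,z_{j-1}\) has norm at most \(2^{-j}\). Subtracting these projections leaves orthogonal vectors of norm at most \(1\). Hence
\begin{equation}\label{Ebessel}
\sum_{j\ge1}\langle u,z_j\rangle^2\le4\qquad\text{whenever }\norm{u}\le1.
\end{equation}
The weighted form of \eqref{Esumming}, with \(\epsilon=0\) and weights proportional to \(1/\norm{v_j}\) for \(j\le m\), gives \(m\le2\pi(B)\sqrt m\). This holds for all \(m\), so (c) fails. The equivalence is proved.

For the final bound, let \(\G\) be finite. Take \(\nu\) from \eqref{Epietsch}, with \(\epsilon=0\) and \(F\) the set of non-zero elements of \(\bigcup_i(B_i-B_i)\). The finite-rank operator \(A=\pi(B)(\int u\otimes u\,d\nu)^{1/2}\) satisfies \(\norm{Av}\ge\norm{v}\) on \(F\), and \(\norm{A}\le\norm{A}_{\rm HS}\le\pi(B)\). The set \(B\) is doubling by Theorem \ref{Tbanach}. Apply Lemma \ref{Lgauss} and \eqref{Eh} with \(L=\pi(B)\).
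\end{proof}

\begin{proof}[Proof of Theorem \ref{Tholder}]
In this proof, constants may depend on \(B\) and on the exponents and maps that we fix.

Taking \(m=1\) in \eqref{Esumming} shows that \(\pi(B,\epsilon)\ge\frac12\) for small \(\epsilon\), so \(\gamma\ge0\). Choose a norming functional for each difference of two points in a minimal \(\epsilon/4\)-net of \(B\). For every secant \(v\), one of these has \(|u(v)|\ge\norm{v}-\epsilon\). So \(\pi(B,\epsilon)\le N(\epsilon/4,B)^2\), and \(\gamma\le2\tau_{\rm box}(B)\).

\textit{Step 1: \(\alpha_{\rm emb}\le\alpha_{\rm con}\).} Suppose that \(\norm{v}\le|Av|^\alpha\) for all secants, and let \(\epsilon>0\). The map \(U=\epsilon^{1-1/\alpha}A\) does not collapse at any scale \(\delta>\epsilon\). By \eqref{Elinear}, \(\Lip(\G)\le C(\epsilon+\epsilon^{1-1/\alpha}\Rad(\G))\). Optimising over \(\epsilon\) gives \(\Lip(\G)\le C\Rad(\G)^\alpha\).

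\textit{Step 2: \(\alpha_{\rm con}\le1/(1+\gamma)\).} For \(\rho\ge0\) and \(\epsilon>0\), we have \(L\rho^\alpha\le\epsilon+L^{1/\alpha}\epsilon^{1-1/\alpha}\rho\). By Lemma \ref{Ltwopoint}, contraction with exponent \(\alpha\) therefore implies \(\pi(B,2\epsilon)\le C\epsilon^{1-1/\alpha}\). Hence \(\gamma\le1/\alpha-1\).

\textit{Step 3: \(1/(1+\gamma)\le\alpha_{\rm emb}\).} Fix \(\gamma<\gamma_1<\gamma_2<\gamma_3\). Put \(\epsilon_j=2^{-j}\) and \(\eta_j=\epsilon_j^{1+\gamma_3}\). Let \(S_j\) be the set of secants of norm at least \(\epsilon_j\). We consider only \(j\) so large that \(S_j\) is non-empty and \(2\pi(B,\epsilon_j/2)\le\epsilon_j^{-\gamma_1}\). The set \(S_j\) contains an \(\eta_j\)-net \(F_j\) of at most \(N(\eta_j/4,B)^2\le e^{Cj}\) points. Apply Lemma \ref{Lsampling} to \(F_j\), with \(\epsilon=\epsilon_j/2\), \(p=\epsilon_j^{-\gamma_1}\) and \(k=\lceil Cj\rceil\). By the union bound, there are functionals \(f_{j,l}\) with
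\[\sum_l\norm{f_{j,l}}\le Cj^2\epsilon_j^{-\gamma_1}\qquad\text{and}\qquad\max_l|f_{j,l}(v)|\ge\epsilon_j\quad\text{for all }v\in F_j.\]
Let \(t_{j,l}\) be independent and uniform on \([-1,1]\), and define
\[\zeta=\sum_j\epsilon_j^{\gamma_2}\sum_lt_{j,l}f_{j,l}.\]
The series converges absolutely, and \(\norm{\zeta}\le C_0\) for a deterministic \(C_0\). For \(v\in F_j\), one of the independent summands of \(\zeta(v)\) is uniform on an interval of length at least \(2\epsilon_j^{1+\gamma_2}\). Hence
\[\Prob\big(|\zeta(v)|\le2C_0\eta_j\big)\le2C_0\epsilon_j^{\gamma_3-\gamma_2}.\]
Let \(A=(\zeta_1,\dots,\zeta_m)\) consist of independent copies of \(\zeta\), with \(m\) so large that \(\sum_je^{Cj}(2C_0\epsilon_j^{\gamma_3-\gamma_2})^m<\infty\). By the Borel--Cantelli lemma, there are a realisation of \(A\) and an index \(j_0\) such that \(\max_l|\zeta_l(v)|>2C_0\eta_j\) for all \(j\ge j_0\) and \(v\in F_j\). It follows that \(|Av|\ge C_0\eta_j\) for all \(j\ge j_0\) and \(v\in S_j\).

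Given a non-zero secant \(v\), take the least \(j\ge j_0\) with \(v\in S_j\). Since \(B\) is bounded, \(\norm{v}\le C\epsilon_j\le C|Av|^{1/(1+\gamma_3)}\). Rescale \(A\), and let \(\gamma_3\) decrease to \(\gamma\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmoduli}]
Constants may now depend on \(M\) and \(\tau\).

\textit{Upper bounds.} Let \(\G\) be finite with \(\Rad(\G)\le\rho\), and let \(0<\epsilon\le1\). Let \(\Pi\) be the orthogonal projection onto the span of a minimal \(\epsilon/4\)-net of \(B\). Its rank is at most \(D=N(\epsilon/4,B)\). Every secant has \(\norm{v-\Pi v}\le\epsilon/2\). So \(A=2\Pi\) satisfies \(\norm{Av}\ge\norm{v}\) when \(\norm{v}>\epsilon\), and we have \(\norm{A}\le2\) and \(\norm{A}_{\rm HS}\le2\sqrt D\).

In case (i), \(D\le C\epsilon^{-\tau}\), and \eqref{Eh} allows \(h=C\). Lemma \ref{Lgauss} gives \(\Lip(\G)\le C(\epsilon+\epsilon^{-\tau/2}\rho)\). Take \(\epsilon=\rho^{2/(2+\tau)}\).

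In case (ii), every non-empty shell with \(\delta>\epsilon\) satisfies
\[H\big(\theta\delta/2,E_i(a,\delta)\big)\le H(\theta\epsilon/4,B)\le C\log(e/\epsilon)\log(e/\theta).\]
Lemma \ref{Lgauss} gives \(\Lip(\G)\le C(\epsilon+\epsilon^{-\tau/2}\rho\sqrt{\log(e/\epsilon)})\). Take \(\epsilon=(\rho\sqrt{\log(e/\rho)})^{2/(2+\tau)}\), which lies in \([\rho,1]\).

In case (iii), apply \eqref{Elinear} to the deterministic map \(2\Pi\), to get \(\Lip(\G)\le C(\epsilon+D\rho)\). Take \(\epsilon=4(2M/\log(e/\rho))^{1/\tau}\), so that \(D\rho\le\sqrt{e\rho}\le C\epsilon\). If this \(\epsilon\) exceeds \(1\), use the trivial bound \(\Lip(\G)\le1\) instead.

\textit{Lower bound in case (i).} Take orthonormal vectors \(e_w\) indexed by the finite binary words. For \(\omega\in\{0,1\}^{\mathbb{N}}\), let
\begin{equation}\label{Etree}
y(\omega)=\sqrt{2^{2/\tau}-1}\,\sum_{j\ge1}2^{-j/\tau}e_{\omega_1\dots\omega_j},
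\end{equation}
and let \(B\) be the set of these unit vectors. If the longest common prefix of \(\omega\) and \(\omega'\) has length \(j\), then \(\norm{y(\omega)-y(\omega')}=\epsilon_j\), where \(\epsilon_j=\sqrt2\,2^{-j/\tau}\). The balls of \(B\) thus correspond to prefixes, and counting prefixes shows that \(B\) is \((2,\tau)\)-homogeneous.

For a word \(w\), put \(a_w=y(w000\dots)\) and \(b_w=y(w111\dots)\). As \(w\) ranges over the words of length \(j\), the \(2^j\) secants \(a_w-b_w\) are orthogonal and have norm \(\epsilon_j\). Lemma \ref{Ltwopoint} gives
\[\Psi_B\big(2^{-j/\tau-j/2}\big)\ge\epsilon_j/2\qquad\text{for all }j\ge0.\]

\textit{Lower bounds in cases (ii) and (iii).} Take orthonormal vectors \(e_\omega\) indexed by \(\bigcup_{m\ge1}\{-1,1\}^m\), and let
\[B=\{0\}\cup\{s_me_\omega:m\ge1,\ \omega\in\{-1,1\}^m\},\]
where \(s_m=2^{-m/\tau}\) in case (ii) and \(s_m=m^{-1/\tau}\) in case (iii). Then \(N(\delta,B)\le1+\sum_{m:s_m>\delta}2^m\), which gives the respective hypothesis with \(M=2\). Lemma \ref{Lblocks} gives
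\[\Psi_B\big(s_m\sqrt{2^{1-m}/m}\big)\ge s_m/4\qquad\text{for all }m\ge1.\]

In each of the three cases, this is the required lower bound along a sequence of values of \(\rho\) that decreases to \(0\) with consecutive ratios bounded in terms of \(\tau\). Since \(\Psi_B\) is non-decreasing, the bound extends to all \(\rho\in(0,1]\).
\end{proof}

\section{Applications to Statistical Learning Theory}\label{Slearning}
In this section, \(\Y\) is a separable Hilbert space. We take all classes to be countable classes of measurable functions, so that suprema are measurable.

\subsection{Empirical Risk Minimisation with Lipschitz Loss}\label{SSerm}
Let \((X_1,Y_1),\dots,(X_n,Y_n)\) be independent copies of \((X,Y)\). Let \(\mathcal{L}(y,\cdot)\) be \(1\)-Lipschitz for every \(y\), with \(\mathcal{L}(Y,0)\) integrable. Write \(\mathcal{R}(g)=\E\,\mathcal{L}(Y,g(X))\), and let \(\hat g_n\) minimise the empirical risk over \(\G\), assuming that a minimiser exists.

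\begin{corollary}\label{Cerm}
\begin{enumerate}[(i)]
\item If \(\G\) takes values in an \((M,\tau)\)-homogeneous subset of the unit ball, then
\[\E\,\mathcal{R}(\hat g_n)-\inf_{g\in\G}\mathcal{R}(g)\le C(M,\tau)\big(\E\,\Rad(\G)\big)^{2/(2+\tau)}.\]
\item For every \(\tau>0\), there is a class \(\G\), with values in a \((2,\tau)\)-homogeneous subset of the unit ball of \(\ell^2\), that has the following properties. First, \(\Rad(\G)\le3n^{-1/2}\) for all \(n\) and all samples. Second, under the loss \(\norm{y-y'}\), for every \(n\) and every learning algorithm there is a distribution with \(\inf_{g\in\G}\mathcal{R}(g)=0\) on which the algorithm has expected risk at least \(c(\tau)n^{-1/(2+\tau)}\).
\end{enumerate}
\end{corollary}
\begin{proof}
By symmetrisation, the left-hand side in (i) is at most \(2\,\E\,\Lip(\G)\). Apply Theorem \ref{Tmoduli}(i) and Jensen's inequality.

For (ii), we use the set \eqref{Etree} and the notation following it. Let \(m_j=\lceil2^{2j/\tau}\rceil\), and let \(\mathcal{X}_j\) be the set of pairs \((w,l)\) with \(w\) a word of length \(j\) and \(1\le l\le m_j\). On \(\mathcal{X}=\bigcup_j\mathcal{X}_j\), put \(g_0(w,l)=b_w\). Let \(\G\) consist of all \(g\) with \(g(w,l)\in\{a_w,b_w\}\) that agree with \(g_0\) outside a single \(\mathcal{X}_j\). Given a sample, put \(S_x=\sum_{i:x_i=x}\sigma_i\). By orthogonality and the Cauchy--Schwarz inequality, such a \(g\) satisfies
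\[\Big\lVert\sum_i\sigma_i(g-g_0)(x_i)\Big\rVert^2\le\epsilon_j^2m_j\sum_{x\in\mathcal{X}_j}S_x^2\le4\sum_{x\in\mathcal{X}}S_x^2.\]
Since \(\E\sum_xS_x^2=n\) and \(\E\norm{\sum_i\sigma_ig_0(x_i)}\le\sqrt n\), we get \(\Rad(\G)\le3n^{-1/2}\).

Take the least \(j\) with \(2^{j(1+2/\tau)}\ge2n\), and let \(X\) be uniform on \(\mathcal{X}_j\). Let \(Y=g(X)\), where the values of \(g\in\G\) on \(\mathcal{X}_j\) are chosen by independent fair coins. With probability at least \(\frac12\), a test point \((w,l)\) does not occur in the sample. Its response is then equally likely to be \(a_w\) or \(b_w\), so every prediction has conditional expected loss at least \(\epsilon_j/2\). Hence some \(g\) forces an expected risk of at least \(\epsilon_j/4\ge c(\tau)n^{-1/(2+\tau)}\).
\end{proof}

\subsection{Preservation of the Donsker Property}\label{SSdonsker}
We call a class \(\G\) of \(\Y\)-valued functions \textit{\(P\)-Donsker} if the real-valued class \(\{\langle u,g\rangle:g\in\G,\norm{u}\le1\}\) is \(P\)-Donsker. A Lipschitz function of finitely many uniformly bounded real-valued Donsker classes is again Donsker \citep[Theorem 2.10.6]{vaart1996}. The condition of Theorem \ref{Thilbert} decides whether this extends to the norm loss of vector-valued classes.

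\begin{corollary}\label{Cdonsker}
Let \(B\subset\Y\) be bounded. Then \(K(B)<\infty\) if and only if, for every probability measure \(P\), every \(P\)-Donsker class \(\G\) of \(B\)-valued functions and every \(g_0\in\G\), the class \(\{x\mapsto\norm{g(x)-g_0(x)}:g\in\G\}\) is \(P\)-Donsker.
\end{corollary}
\begin{proof}
Under condition (d) of Theorem \ref{Thilbert}, \(\norm{g(x)-g_0(x)}\) is a fixed Lipschitz function of the finitely many coordinates of \(\Pi g(x)\) and \(\Pi g_0(x)\). So the quoted theorem applies.

If (d) fails, take secants \(v_j=a_j-b_j\) satisfying \eqref{Ebessel}, and put \(m_j=\lceil2^jj^{-2}\norm{v_j}^{-2}\rceil\). Let \(P\) give mass \(2^{-j}/m_j\) to each pair \((j,l)\) with \(j\ge1\) and \(1\le l\le m_j\). Put \(g_0(j,l)=b_j\), and let \(\G\) consist of all \(g\) with \(g(j,l)\in\{a_j,b_j\}\) that differ from \(g_0\) at finitely many points.

The functions \(f_{j,l}=\norm{v_j}\sqrt{m_j}\,\mathbf{1}_{\{(j,l)\}}\) are orthogonal in \(L^2(P)\), and \(\sum_{j,l}Pf_{j,l}^2=\sum_j\norm{v_j}^2m_j2^{-j}<\infty\). By \eqref{Ebessel}, for \(\norm{u}\le1\), each \(\langle u,g-g_0\rangle\) is a linear combination of them whose squared coefficients sum to at most \(4\). Such an elliptical class is Donsker \citep[Section 2.13]{vaart1996}. The class \(\{\langle u,g_0\rangle:\norm{u}\le1\}\) is Donsker by the central limit theorem in Hilbert spaces. So \(\G\) is \(P\)-Donsker.

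If the uniformly bounded class \(\{\norm{g-g_0}:g\in\G\}\) were \(P\)-Donsker, the isonormal process of \(L^2(P)\) would have a finite expected supremum over it. But this expected supremum equals \(c\sum_j\norm{v_j}\sqrt{m_j2^{-j}}\ge c\sum_j1/j=\infty\).
\end{proof}

\section{Discussion \& Future Directions}\label{Sdiscussion}
We have characterised the ranges on which the norm Rademacher complexity controls all Lipschitz losses linearly. For ranges of finite box-counting dimension, we have identified the critical exponent of nonlinear control with an embedding exponent, and in Hilbert spaces we have found the worst-case inequalities under the three conditions of \citet{park2022}.

Some quantitative questions remain. The bounds in Theorem \ref{Tbanach} differ by factors of \(\ddim(B)\) and \(\log(e\pi(B))\), and we do not have a formula for \(K(B)\) up to universal constants. Theorem \ref{Tholder} does not say whether the critical exponent is attained. Our constants are uniform in the sample size, and it would be useful to know the best constant for a given set and a given \(n\). Finally, the proof of Theorem \ref{Tlocal} uses only the metric on the sets \(B_i\), so it may be of use for output spaces with no linear structure.

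\appendix
\section{Rate-Distortion Integrals and Rademacher Averages}\label{Sappendix}
\begin{proof}[Proof of Proposition \ref{Pscalar}(i)]
Let \(r_0\) exceed all possible values of \(|Z_i|\), put \(r_j=2^{-j}r_0\), and fix an integer \(m\ge1\). Let \(W^0=0\). For \(1\le j\le m\), let \(W^j\) be any candidate in the definition of \(\Phi_Z(r_j)\). Take \(\sigma,W^1,\dots,W^m\) to be conditionally independent given \(Z\). Write
\[c_{ij}=c_{r_j}(Z_i-W^j_i),\qquad F_j=I(Z;W^j)+\sum_i\E\,c_{ij}.\]
For \(0\le j<m\), let \(V^j_i\) be \(W^{j+1}_i-W^j_i\) clipped to \([-2r_j,2r_j]\). Then
\[I(\sigma;V^j)\le I(Z;W^j)+I(Z;W^{j+1}),\qquad|V^j_i|^2\le4r_j^2(c_{ij}+c_{i,j+1}).\]
The second inequality follows from the clipping if either \(c_{ij}\) or \(c_{i,j+1}\) equals \(1\), and from the triangle inequality otherwise. By \eqref{Edv} with \(r=r_j\),
\[\E\langle\sigma,V^j\rangle\le2r_j(F_j+F_{j+1}).\]

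It remains to bound \(R_i=Z_i-\sum_{j<m}V^j_i\). If \(|Z_i-W^j_i|\le r_j\) for all \(j\le m\), then no clipping occurs, and \(|R_i|\le r_m\). Otherwise, let \(l\ge1\) be the first index at which this fails. The terms with \(j<l-1\) are not clipped and sum to \(W^{l-1}_i\). Therefore
\[|R_i|\le r_{l-1}+\sum_{j\ge l-1}2r_j=10r_l=10r_lc_{il}.\]
Combining these bounds gives
\[\E\langle\sigma,Z\rangle\le16\sum_{j=0}^mr_jF_j+nr_m.\]
We have \(r_0F_0\le\E|Z|^2/r_0\). By monotonicity, \(r_j\Phi_Z(r_j)\le2\int_{r_j/2}^{r_j}\Phi_Z(r)\,dr\). Take the infimum over the \(W^j\), let \(m\to\infty\), and then let \(r_0\to\infty\).
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pscalar}(ii)]
Take \(\beta\), the sets \(A_j\) and the decomposition \(Z=Z'+Z''\) from Theorem \ref{Tbl}, and put \(d_j=\dist(Z'',A_j)\). For any \(W\),
\[\sum_ic_r(Z_i-W_i)\le2\sum_ic_r(Z'_i)+\frac{2|Z''-W|^2}{r^2}.\]
The first term on the right integrates over \(r\in(0,\infty)\) to \(4\sum_i|Z'_i|\le4\beta\). We now choose \(W\) to control the second term and the mutual information.

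For \(r>\beta\), let \(W\) be the single point of \(A_0\). Then \(I(Z;W)=0\), and the second term integrates over \((\beta,\infty)\) to at most \(2\beta\), because \(d_0\le\beta\).

For \(r\le\beta\), let \(j(r)\) be the least \(j\) with \(d_j\le2^{j/2}r\), and let \(W\) be a point of \(A_{j(r)}\) nearest to \(Z''\), chosen by a fixed rule. The second term is at most \(2\cdot2^{j(r)}\). Assigning mass \(2^{-2^j-j-1}\) to each point of \(A_j\), for every \(j\), defines a measure of total mass at most \(1\). By Gibbs' inequality, the Shannon entropy of \(W\), and hence \(I(Z;W)\), is at most \(2\,\E\,2^{j(r)}\). Finally,
\[\int_0^\beta2^{j(r)}dr\le\int_0^\beta\Big(1+\sum_{j\ge0}2^j\,\mathbf{1}\{r<2^{-j/2}d_j\}\Big)dr\le\beta+\sum_{j\ge0}2^{j/2}d_j\le2\beta.\]
Altogether, \(J(Z)\le4\beta+2\beta+8\beta=14\beta\).
\end{proof}
\end{document}
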